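\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\title{Large Sparse Contingency Tables Have Large Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\maketitle

\begin{abstract}
We determine the typical gap between the linear and integer programming
upper bounds on cell entries when all $k$-way margins of a table on $n$
binary variables are released. Suppose that $k$ is a small multiple of $n$
and that the margins comprise $m$ linearly independent numbers. For almost
every table with between $m^{1+\varepsilon}$ and $m^{3/2-\varepsilon}$
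respondents, the gap in every cell lies between $m^{1/2-\varepsilon}$ and
$m^{1/2+\varepsilon}$. These tables are exponentially sparse and their gaps
are exponentially large, which confirms a prediction of Sullivant. The cause
is a system of congruences that the linear program does not see.
\end{abstract}

\section{Introduction}

An agency that publishes margins of a confidential contingency table needs
to know what they reveal about the individual cells. The sharp bounds on a
cell entry are the values of two integer programs, and these are often
replaced by their linear relaxations. The difference between the two answers
is the integer programming gap \cite{HS}. We study this gap for the most
familiar release, that of all $k$-way margins, and for typical data.

The gap can be large in the worst case. Sullivant \cite{Su} built models on
$n$ binary variables, and margins for them, with gap $2^{n-3}-1$. De Loera
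and Onn \cite{DO} showed that three-way tables with many levels encode
arbitrary integer programs. Sullivant ended by asking how often random
margins have exponentially large gaps, and he predicted that large gaps would
be common in large sparse tables. Later evidence pointed the other way.
O'Shea \cite{OS} argued that the margins producing the gaps in Sullivant's
models are rare, and Watson \cite{W} studied this rarity computationally.
In other families of integer programs, typical instances behave much better
than the worst case \cite{AHO,BDHT,OPW}. Anthony \cite{An} recently showed
that integrality helps to determine a random Boolean function from margins of
order close to $n/2$. His tables are dense, and their entries are confined to
a bounded interval.

We prove Sullivant's prediction for the release of all $k$-way margins, and we
find the size of the typical gap. The release consists of
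$$m=\sum_{j\le k}\binom nj$$
linearly independent numbers. Write $gap_z(\bu)$ for the linear programming
upper bound minus the integer upper bound on the cell $z$, given the $k$-way
margins of the table $\bu$.

\begin{thm}\label{thm:main}
For each $0<\varepsilon<1/4$ there is an $\alpha_0>0$ with the following
property. Let $n\to\infty$ with $k/n\to\alpha\in(0,\alpha_0)$, and let
$m^{1+\varepsilon}\le N\le m^{3/2-\varepsilon}$. Then all but a vanishing
fraction of the tables $\bu$ on $n$ binary variables with $N$ respondents
satisfy
$$m^{1/2-\varepsilon}\ \le\ gap_z(\bu)\ \le\ m^{1/2+\varepsilon}
\qquad\mbox{for every cell } z.$$
\end{thm}

Since $(n/k)^k\le m\le (en/k)^k$, these gaps grow exponentially in $n$, while
only an exponentially small fraction of the cells is occupied. Almost all of
these tables have only the entries $0$ and $1$, so only the upper bounds can
have large gaps.

The same phenomenon occurs for margins of bounded order, and it can survive
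arbitrarily large samples. By a \emph{random table} we mean the table of $N$
respondents placed independently and uniformly in the $2^n$ cells.

\begin{thm}\label{thm:large}
In each of the following cases, a random table satisfies the stated bounds in
every cell with probability tending to one as $n\to\infty$, uniformly in $N$.
\begin{enumerate}
\item Fix an even $k\ge10$. There are constants $c,C>0$ and an infinite
sequence of values of $n$ for which
$c\,n^{k/2-4}\le gap_z(\bu)\le C n^{k/2+2}$ whenever $N\ge n^{k+5}$.
\item Fix $\alpha<\alpha_0$ with $1/\alpha$ a positive integer, let $k$ run
through the powers of two, and put $n=k/\alpha$. Then the bounds of
Theorem~\ref{thm:main} hold for all $N$ beyond some $N_0(n)$.
\end{enumerate}
\end{thm}

Section 2 translates cell bounds into the language of polynomials and collects
the results that we quote. Sections 3 and 4 prove the lower and upper bounds
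in Theorem~\ref{thm:main}. Section 5 proves Theorem~\ref{thm:large}, and
Section 6 discusses the scope of the results.

\section{Margins, Polynomials, and Slices}

The cells are the points $x\in\{0,1\}^n$. The \emph{weight} of $x$ is
$|x|=\sum x_i$, and the cells of a given weight form a \emph{slice}. For a
function $f$ on the cells, $\E f$ and $\|f\|_t$ refer to the uniform
probability measure, and $\E_af$ is the mean on the slice of weight $a$. For a
real array $\bv$ put $\ip f\bv=\sum_xf(x)v_x$. Let
$\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat v(S)=\ip{\chi_S}\bv$.

Let $V$ be the space of functions given by polynomials of degree at most $k$.
The $\chi_S$ with $|S|\le k$ are an orthonormal basis, so $\dim V=m$. Two
arrays have the same $k$-way margins exactly when they have the same pairing
with every $f\in V$. Throughout, $h=\lfloor k/2\rfloor$ and $2\le k\le n/200$.

\begin{defn}
$LP_z(\bu)$ is the maximum of $w_z$ over the nonnegative real arrays $\bw$
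with the same $k$-way margins as $\bu$, and $IP_z(\bu)$ is the maximum over
the integral ones. Thus $gap_z=LP_z-IP_z$.
\end{defn}

Exchanging the two levels of some variables moves any cell to $\bz$ and
preserves the law of a random table. We therefore work at the cell $\bz$, with
failure probabilities $o(2^{-n})$. Linear programming duality gives
\begin{equation}\label{eq:dual}
LP_\bz(\bu)=\min_{P\in\mathcal P}\ip P\bu,\qquad
\mathcal P=\{P\in V: P\ge0,\ P(\bz)=1\}.
\end{equation}
With $m'=\sum_{j\le h}\binom nj$, the polynomial
$P_0=(\sum_{|S|\le h}\chi_S/m')^2$ lies in $\mathcal P$ and has
$\E P_0=1/m'$.

For a constant table, (\ref{eq:dual}) asks for the largest atom of a $k$-wise
uniform distribution, a problem studied in \cite{BGP,PYY}. The form of its
solution is known.

\begin{thm}[Pr\'ekopa \cite{Pr}; see \cite{PYY}, Section 2]\label{thm:pre}
The minimum of $\E P$ over $\mathcal P$ is attained by a polynomial $p$ in
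$|x|$ with $k$ simple roots in $\{1,\dots,n\}$. The roots consist of $h$ pairs
of consecutive integers, together with $n$ when $k$ is odd. There is a
probability measure $\nu$, uniform on each slice and supported on $\bz$ and
the zeros of $p$, such that $\int f\,d\nu=\E f$ for all $f\in V$.
\end{thm}

In particular $\E p\le1/m'$. We write $\nu(a)$ for the mass of the slice of
weight $a$, and $(a)_j=a(a-1)\cdots(a-j+1)$.

\begin{thm}[see \cite{F}, Section 3]\label{thm:harm}
For each $j\le n/2$ there are $\binom nj-\binom n{j-1}$ homogeneous
multilinear polynomials $H_{j,b}$ of degree $j$ such that the whole family is
orthogonal on every slice, $\E H_{j,b}^2=1$, and
$$\E_aH_{j,b}^2=4^j\,(a)_j\,(n-a)_j/(n)_{2j}.$$
\end{thm}

The functions $|x|^lH_{j,b}$ with $j+l\le k$ are therefore linearly
independent, and there are $m$ of them. So every $f\in V$ has a unique
expansion
\begin{equation}\label{eq:exp}
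f(x)=\sum_{j\le k}\sum_bf_{j,b}(|x|)\,H_{j,b}(x),\qquad \deg f_{j,b}\le k-j.
\end{equation}
For $j\le k$ we have $\E_aH_{j,b}^2\le4^k$ on every slice, and
$\E_aH_{j,b}^2\ge4^{-k}$ when $n/3\le a\le2n/3$.

We also use Bonami's inequality \cite[Chapter 9]{OD}. A polynomial $f$ of
degree at most $k$ on a cube satisfies
\begin{equation}\label{eq:bon}
\|f\|_4\le3^{k/2}\|f\|_2,\qquad\mbox{and hence}\qquad\|f\|_2\le3^k\|f\|_1.
\end{equation}

\begin{lem}\label{lem:slice}
If $f\in V$ and $|a-n/2|\le2\sqrt{kn}$, then
$\big(\sum_{j,b}f_{j,b}(a)^2\big)^{1/2}\le C^k\sqrt n\;\E_a|f|$ for an
absolute constant $C$.
\end{lem}

\begin{proof}
Call the left side $\sigma$. Then $\E_af^2\ge4^{-k}\sigma^2$. On the slice,
$f$ agrees with $\sum f_{j,b}(a)H_{j,b}$, which has degree at most $k$ and
norm $\sigma$ on the cube. The slice has measure at least $e^{-O(k)}/n$, so
(\ref{eq:bon}) gives $\E_af^4\le e^{O(k)}n\sigma^4$. Now apply H\"older's
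inequality in the form $\E_a|f|\ge(\E_af^2)^{3/2}(\E_af^4)^{-1/2}$.
\end{proof}

The standard concentration inequalities used below can be found in
\cite{BLM}. If $f\in V$ and $\|f\|_2=1$, then $|f-\E f|\le\sqrt m$ everywhere.
For a random table with $N\ge m$, Bernstein's inequality thus gives
\begin{equation}\label{eq:bern}
\Pr\big(|\ip f\bu-N\E f|>3n\sqrt N\big)\le2e^{-4n}.
\end{equation}

Finally, $N^2=o(2^n)$ in Theorem~\ref{thm:main} once $\alpha_0$ is small. In
that range both a random table and a table chosen uniformly among those of
total $N$ have entries $0$ and $1$ with probability $1-o(1)$. Given this event
they have the same law. It is therefore enough to prove
Theorem~\ref{thm:main} for random tables.

\section{The Obstruction}

In this section we prove the lower bound.

\begin{thm}\label{thm:lower}
Under the hypotheses of Theorem~\ref{thm:main}, a random table has
$gap_\bz(\bu)\ge m^{1/2-\varepsilon}$ with probability $1-o(2^{-n})$.
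\end{thm}

Every array $\bw$ with the margins of $\bu$ satisfies
\begin{equation}\label{eq:slack}
w_\bz=\ip p\bu-\sum_{x\ne\bz}p(x)w_x.
\end{equation}
To make $w_\bz$ large, one must put the other respondents on slices where $p$
vanishes. We will see that a real table can nearly do this. An integer table
must keep many respondents in every residue class of weights modulo a prime
$q$, and we will find a class that contains no root of $p$.

\subsection{Congruences}

The first lemma is in the spirit of Gomory's group relaxation \cite{G}. It
uses the low-degree indicator of a residue class familiar from \cite{Sm}.

\begin{lem}\label{lem:cong}
Let $q\le k$ be an odd prime, let $c$ be an integer, and put
$$\Omega=\{x\ne\bz:|x|\equiv c \bmod q\},\qquad \rho=\binom{n-q+1}{k-q+1}.$$
If $N\ge2^kq^2\rho$, then with probability at least $1-2(2/3)^\rho$ a random
table satisfies
$$IP_\bz(\bu)\le\ip p\bu-\frac{\rho}{n+1}\,\min_{x\in\Omega}p(x).$$
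\end{lem}

\begin{proof}
For each subset $R\subseteq\{1,\dots,n-q+1\}$ of size $k-q+1$, let
$$g_R(x)=\big(1-(|x|-c)^{q-1}\big)\prod_{i\in R}x_i.$$
These $\rho$ integer polynomials lie in $V$. So for an integer table $\bw$,
the vector $s(\bw)=(\ip{g_R}\bw\bmod q)_R$ depends only on the margins. Modulo
$q$, the function $g_R$ equals $\prod_{i\in R}x_i$ on $\Omega$ and vanishes
elsewhere. Hence $s(\bw)$ also depends only on the restriction of $\bw$ to
$\Omega$. The tables with at most $\rho/(n+1)$ respondents in $\Omega$
therefore give at most $(2^n+1)^{\rho/(n+1)}\le2^\rho$ values of $s$.

Any values of the first $n-q+1$ coordinates can be completed to a cell of
weight $c$ modulo $q$. So a nontrivial $\mathbb F_q$-linear combination $g$ of
the $g_R$ is a nonzero function. As it has degree at most $k$, it is nonzero
on at least a fraction $2^{-k}$ of the cube. It vanishes off $\Omega$, and so
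on at least half of the cube. With $x,x'$ independent and uniform,
$$\big|\E\, e^{2\pi ig/q}\big|^2=\E\cos\frac{2\pi(g(x)-g(x'))}q
\le1-2^{-k}\cdot\frac8{q^2}.$$
By Fourier inversion on $\mathbb F_q^\rho$, each value of $s(\bu)$ has
probability at most $q^{-\rho}+\exp(-4N2^{-k}q^{-2})\le2\cdot3^{-\rho}$. So
with the stated probability, every integer table with the margins of $\bu$ has
more than $\rho/(n+1)$ respondents in $\Omega$. Now use (\ref{eq:slack}).
\end{proof}

\subsection{The roots of the optimal polynomial}

For $\rho$ to be close to $m$, the prime $q$ must be much smaller than $k$.
Then $k$ roots could easily meet every residue class, so we have to locate
them precisely.

Put $\iota=k-2h$ and $r=n-1-\iota$. Give the weight $a$ the coordinate
$y(a)=2(a-1)-r$, and let $Y$ be a sum of $r$ independent uniform signs. When
the binomial law of $|x|$ is reweighted by $a(n-a)^\iota$, the coordinate $y$
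has the law of $Y$. Let $\beta$ be the law of $y$ when $\nu$ is reweighted in
the same way. It is supported on the $h$ pairs of roots, whose coordinates we
write as $c_i\pm1$. It satisfies $\nu(a)\ge\beta(y(a))/2$ and
\begin{equation}\label{eq:quad}
\int\phi\,d\beta=\E\phi(Y)\qquad\mbox{whenever }\deg\phi\le2h-1.
\end{equation}

\begin{lem}\label{lem:heavy}
Every root $a$ in a pair has $|a-n/2|\le2\sqrt{kn}$. Each pair contains a root
with $\nu(a)\ge e^{-O(k)}/n$, which we call its \emph{heavy} root.
\end{lem}

\begin{proof}
The polynomial $F_i(y)=\prod_{j\ne i}((y-c_j)^2-1)$ is nonnegative on the
range of $Y$, has positive mean, and vanishes on every pair but the $i$th. By
(\ref{eq:quad}), the number $\xi=\E[YF_i(Y)]/\E F_i(Y)$ lies in
$[c_i-1,c_i+1]$. Jensen's inequality, Cauchy--Schwarz and (\ref{eq:bon}) give
$$e^{t\xi}\le\E[e^{tY}F_i(Y)]/\E F_i(Y)\le3^ke^{t^2n}$$
for all real $t$. Thus $|\xi|\le2\sqrt{kn\ln3}$, which gives the first claim.

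Next, $\sum_{y=c_i\pm1}\beta(y)F_i(y)=\E F_i(Y)$, while
$F_i(y)\Pr(Y=y)\le\E F_i(Y)$. So one of the two points has
$\beta(y)\ge\Pr(Y=y)/2\ge e^{-O(k)}/n$.
\end{proof}

The monic orthogonal polynomials of $Y$ are the Krawtchouk polynomials $K_j$.
Here $K_j(Y)$ is $j!$ times the $j$th elementary symmetric function of the
signs, so $\E K_j(Y)^2=j!^2\binom rj$. Multiplying by $Y$, flipping each minus
sign in turn, and flipping each sign in turn give respectively
\begin{align}
K_{j+1}(y)&=yK_j(y)-j(r-j+1)K_{j-1}(y),\label{eq:rec}\\
\tfrac{r-y}2\big(K_h(y+2)-K_h(y)\big)&=h(r-h+1)K_{h-1}(y)-hK_h(y),
\label{eq:str}\\
\tfrac{r-y}2K_h(y+2)+\tfrac{r+y}2K_h(y-2)&=(r-2h)K_h(y).\label{eq:diff}
\end{align}
These are polynomial identities in $y$ and $r$. The zeros $z_1,\dots,z_h$ of
$K_h$ are the eigenvalues of the Jacobi matrix of (\ref{eq:rec}), so
$|z_i|\le2\sqrt{h(r-h+1)}$. They strictly interlace the zeros of $K_{h-1}$,
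and so
$$A(y):=\frac{hK_{h-1}(y)}{K_h(y)}=\sum_i\frac{\lambda_i}{y-z_i},\qquad
\lambda_i>0,\quad\sum_i\lambda_i=h.$$
Let $d_i$ be the distance from $z_i$ to the nearest other zero. The first
claim of the next lemma is classical; see \cite{CS}.

\begin{lem}\label{lem:zeros}
We have $d_i>2$, $\lambda_i\le2$, and $\sum_id_i^{-2}\le h^2/(2r)$.
\end{lem}

\begin{proof}
Let $r\ge h$ vary as a real parameter. By (\ref{eq:str}) and interlacing, two
zeros are never at distance exactly $2$. As $r\to\infty$, the numbers
$z_i/\sqrt r$ tend to the distinct zeros of a Hermite polynomial. By
continuity, $d_i>2$.

Multiply (\ref{eq:str}) at $z_i$ by (\ref{eq:str}) at $-z_i$, and use
$K_j(-y)=(-1)^jK_j(y)$. The result is
$$\lambda_i^2=\frac{r^2-z_i^2}{(r-h+1)^2}
\prod_{j\ne i}\Big(1-\frac4{(z_i-z_j)^2}\Big).$$
Hence $\lambda_i\le\frac r{r-h+1}(1-2d_i^{-2})\le2$. Summing the first of these
inequalities over $i$ gives the last claim.
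\end{proof}

The next lemma shows that most pairs lie within a bounded distance of a zero of
$K_h$. The distance does not grow as the exceptional fraction shrinks, and this
will be essential.

\begin{lem}\label{lem:loc}
Let $0<\zeta<1$, and suppose that $D:=\sqrt{\zeta r/(2h)}\ge128/\zeta$. Then at
least $(1-\zeta)h$ of the zeros $z_i$ have $d_i\ge D$ and have a pair contained
in $[z_i-10,z_i+10]$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:energy}
\tau^2:=\frac{\int K_h^2\,d\beta}{\E K_{h-1}(Y)^2}\le h^2.
\end{equation}
Let $g(y)=\prod_i(y-c_i)$ and $F(y)=g(y+1)g(y-1)$. Then $F$ vanishes on the
support of $\beta$, and $K_h^2-F$ has degree less than $2h$. By
(\ref{eq:quad}), $\int K_h^2\,d\beta=\E K_h(Y)^2-\E F(Y)$.

Evaluate $g$ at a sum of $r+1$ signs, and let $W_j$ be the sum of the squared
Fourier coefficients of degree $j$ of this symmetric function. Since $g$ is
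monic, $W_h=h!^2\binom{r+1}h$. The number $\E F(Y)$ is the correlation of the
function with its image under a flip of the last sign. Therefore
$$\E F(Y)=\sum_{j\le h}\Big(1-\frac{2j}{r+1}\Big)W_j
\ge\Big(1-\frac{2h}{r+1}\Big)W_h
=h!^2\Big[\binom rh-\binom r{h-1}\Big].$$
This gives $\int K_h^2\,d\beta\le h!^2\binom r{h-1}$, which is
(\ref{eq:energy}).

We now describe the atoms of $\beta$, as in the theory of positive quadrature
\cite{Pe}. By (\ref{eq:quad}) there are at least $h$ atoms, and the first
orthogonal polynomials of $\beta$ are $K_0,\dots,K_h$. The atoms are the
eigenvalues of the Jacobi matrix of $\beta$. Split this matrix after row and
column $h$. The entry joining the two blocks is $\tau$, so the characteristic
polynomial is
\begin{equation}\label{eq:node}
K_hT_1-\tau^2K_{h-1}T_0
=\mathrm{Re}\,\big[(K_h+\mathrm i\,hK_{h-1})(T_1+\mathrm i\,\tau^2T_0/h)\big].
\end{equation}
Here $T_1$ is the characteristic polynomial of the second block, and $T_0$ is
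that of the second block without its first row and column. If there are only
$h$ atoms, take $T_1=1$ and $T_0=0$. The function $B=\tau^2T_0/(hT_1)$ is a
sum of simple real poles with positive residues. By (\ref{eq:energy}), the
residues add up to at most $h$.

Neither factor on the right of (\ref{eq:node}) has a real zero. Their
arguments are continuous branches $\psi_A$ and $\psi_B$ of $\arctan A$ and
$\arctan B$, and both are nonincreasing. The atoms of $\beta$ are the points
where $\psi_A+\psi_B\in\pi/2+\pi\mathbb Z$.

Call a real number \emph{quiet} if $|A|\le1/2$ and $|B|\le1/2$ there. Boole's
identity \cite{Bo} states that for positive $\mu_j$, the set where
$|\sum\mu_j/(y-t_j)|>s$ has Lebesgue measure $2\sum\mu_j/s$. So the points that
are not quiet have measure at most $8h$. Call $z_i$ \emph{regular} if
$d_i\ge D$ and each of the intervals $[z_i-D/3,z_i-8]$ and $[z_i+8,z_i+D/3]$
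contains a quiet point. By Lemma~\ref{lem:zeros}, at most $\zeta h/4$ zeros
have $d_i<D$. For the other zeros these intervals are disjoint and have length
at least $D/4$. So at most $32h/D\le\zeta h/4$ further zeros fail to be
regular.

Let $z_i$ be regular and let $y_0\in[z_i-D/3,z_i-8]$ be quiet. The function
$A(y)-\lambda_i/(y-z_i)$ is nonincreasing on $I_i=[z_i-D/3,z_i+D/3]$, so
$$A(z_i+8)\le\frac{\lambda_i}8+A(y_0)+\frac{\lambda_i}{z_i-y_0}\le1.$$
Choose the branches so that $|\psi_A|,|\psi_B|<\pi/4$ at $y_0$. The function
$A$ has exactly one pole between $y_0$ and $z_i+8$. So at $z_i+8$ we have
$\psi_A\le-3\pi/4$ and $\psi_B<\pi/4$. The sum has crossed $-\pi/2$, and hence
$\beta$ has an atom in $[z_i-D/3,z_i+8]$. The mirror argument gives an atom in
$[z_i-8,z_i+D/3]$.

Thus each of the at least $(1-\zeta/2)h$ regular intervals $I_i$ meets a pair.
There are $h$ pairs, and no pair meets two of these intervals. So at least
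$(1-\zeta)h$ of the intervals meet exactly one pair. That pair has a point at
most $z_i+8$ and a point at least $z_i-8$. It therefore lies in
$[z_i-10,z_i+10]$.
\end{proof}

\subsection{A residue class without roots}

Call a residue class modulo $q$ \emph{clear} if $|y(a)-z_i|>10$ for every
integer $a$ in the class and every $i$. The next bound does not depend on
$\alpha$.

\begin{lem}\label{lem:clear}
Suppose that $k/n\to\alpha\in(0,1/200)$ and $q/k\to\delta>0$. Then the fraction
of classes modulo $q$ that are clear is at least $e^{-1-20/\delta}-o(1)$.
\end{lem}

\begin{proof}
Let $t_*=\sqrt{\alpha(2-\alpha)}\le1/10$. Every zero has
$|z_i|\le(t_*+o(1))n$. For $|t|<t_*$ define
$$\omega(t)=\arccos\frac{1-\alpha}{\sqrt{1-t^2}},\qquad\mbox{so that}\qquad
0<\omega(t)\le\arcsin t_*\le\frac\pi2t_*.$$
Divide (\ref{eq:diff}) by $n$ and let $y/n\to t$. The limit is a recurrence
with constant coefficients, whose characteristic roots are
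$R(t)e^{\pm\mathrm i\omega(t)}$ with $R(t)=\sqrt{(1+t)/(1-t)}$.

For $s\in[0,1)$ put $a_s=\lfloor n/2\rfloor+\lfloor sq\rfloor$. Then
$y(a_s+jq)/n\to t_j:=2\alpha\delta(s+j)$ for each integer $j$. The set
$J=\{j:|t_j|<t_*\}$ has at most $1+t_*/(\alpha\delta)$ elements.

For all but countably many $s$, no $t_j$ equals $\pm t_*$, and $\pi$ and the
numbers $\omega(t_j)$, $j\in J$, are linearly independent over $\mathbb Q$. To
see this, take a nontrivial integer combination of finitely many
$\omega(t_j)$. It is an analytic function of $s$ on the whole real interval
where all its terms are defined. At the right end of that interval exactly one
term has unbounded derivative. So the combination is not constant, and it lies
in $\pi\mathbb Q$ for only countably many $s$.

Fix such an $s$ and an integer $L$. For $j\in J$ consider the finite sequence
$K_h(y(a_s+jq+l))$, $-5\le l\le L+5$, scaled to have norm one. Every
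subsequence of values of $n$ has a further subsequence along which all these
sequences converge. The limits are nonzero multiples of
$R(t_j)^l\sin(\omega(t_j)l+\phi_j)$ for some phases $\phi_j$.

Suppose that $0\le l<L$, and that $\omega(t_j)l+\phi_j$ is farther than
$5\omega(t_j)$ from $\pi\mathbb Z$ for every $j\in J$. For large $n$, the
polynomial $K_h$ then has one strict sign at the eleven points
$y(a_s+jq+l+i)$, $|i|\le5$. Its zeros are simple and more than $2$ apart, so
there is no zero between these points. The members of the class with
$j\notin J$ lie far outside the range of the zeros. Thus the class of $a_s+l$
is clear.

By the Kronecker--Weyl theorem, as $L\to\infty$ the proportion of such $l$
tends, uniformly in the phases, to
$$\prod_{j\in J}\Big(1-\frac{10\,\omega(t_j)}\pi\Big)\ge(1-5t_*)^{|J|}
\ge e^{-10t_*|J|}\ge e^{-1-20/\delta}.$$
Let $\theta_{n,L}(s)$ be the proportion of $l\in[0,L)$ for which the class of
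$a_s+l$ is clear. We have shown that
$\liminf_L\liminf_n\theta_{n,L}(s)\ge e^{-1-20/\delta}$ for almost every $s$.
For every $L$, the integral $\int_0^1\theta_{n,L}(s)\,ds$ is the fraction of
clear classes. Two applications of Fatou's lemma finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\delta=\varepsilon/8$ and $\zeta=\frac14\delta e^{-1-20/\delta}$. Write
$X\preceq X'$ if $X\le C^kX'$ for all large $n$, where $C$ depends on
$\varepsilon$ but not on $\alpha$. This absorbs all powers of $n$. By taking
$\alpha_0$ small, we can make each such factor $C^k$ smaller than any given
positive power of $m$. We can also ensure that Lemma~\ref{lem:loc} applies.

Select $h'=\lceil(1-\zeta)h\rceil$ of the pairs provided by that lemma, and
call them \emph{good}. Weights from different good pairs differ by at least
$D/4$. Also, $hD$ is at least a constant multiple of $\sqrt{kn}$, with the
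constant depending only on $\varepsilon$. We use the following estimate twice.
If $j\ge1$ integers are at mutual distance at least $d$ and $a$ is any other
integer, then the product of their distances to $a$ is at least
\begin{equation}\label{eq:prod}
(j-1)!\,(d/2)^{j-1},
\end{equation}
because the $i$th nearest of them is at distance at least $(i-1)d/2$.

\medskip\noindent\emph{The integer program.}
By the prime number theorem there are primes $q$ with $q/k\to\delta$. By
Lemma~\ref{lem:clear}, at least $3\zeta k$ classes are clear for large $n$. No
root of a good pair lies in a clear class, and there are at most $\zeta k+1$
other roots. So some class $c$ contains no root of $p$.

At a weight $a$ that is not a root, the value of $p$ is at least
$n^{-k}\prod|a-a'|$, the product running over the paired roots $a'$. Apply
(\ref{eq:prod}) with $d=D/4$ to the left members of the good pairs, and again
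to their right members. Apply it with $d=1$ to the remaining $j\le\zeta k$
paired roots. Since $(j/k)^j\ge e^{-k}$, we get
$$p\ \succeq\ (k/n)^{h'}(k/n)^{j}\ \succeq\ m^{-1/2-\delta}$$
at every such weight. Moreover, $m\ge\rho\ge(n/k)^{k-q}\succeq m^{1-\delta}$.
Lemma~\ref{lem:cong} applies, and with probability $1-o(2^{-n})$ it gives
\begin{equation}\label{eq:IP}
\ip p\bu-IP_\bz(\bu)\ \succeq\ m^{1/2-2\delta}.
\end{equation}

\medskip\noindent\emph{The linear program.}
Split $V=V_0\oplus V_1$ orthogonally, where $V_0$ consists of the terms of
(\ref{eq:exp}) with $j\le k-h'$ and $V_1$ of the other terms. Then
$\dim V_0\le(k+1)\binom n{k-h'}\preceq m^{1/2+\delta}$. Apply (\ref{eq:bern})
to orthonormal bases of $V_0$ and $V_1$. With probability $1-o(2^{-n})$,
\begin{equation}\label{eq:noise}
|\ip f\bu-N\E f|\le3n\sqrt{N\dim V_i}\;\|f\|_2
\qquad\mbox{for all } f\in V_i,\ i=0,1.
\end{equation}

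Let $P\in\mathcal P$, and write $f=P-p=f^0+f^1$ with $f^i\in V_i$. The function
$f$ vanishes at $\bz$ and is nonnegative on the zeros of $p$. Hence
$\eta:=\E f=\int|f|\,d\nu\ge0$. By (\ref{eq:bon}),
$$\|f^0\|_2\le\|f\|_2\le3^k(\E P+\E p)\preceq\eta+m^{-1/2}.$$

By Lemmas~\ref{lem:slice} and~\ref{lem:heavy}, we have
$\sum_{j,b}f_{j,b}(a)^2\preceq\eta^2$ at each heavy root $a$. The polynomials
$f_{j,b}$ occurring in $f^1$ have degree less than $h'$. They are recovered by
Lagrange interpolation at the heavy roots of the $h'$ good pairs. By
Khintchine's inequality and Lemma~\ref{lem:heavy}, the numerator of each
Lagrange polynomial has $L^2$ norm $\preceq(kn)^{(h'-1)/2}$ as a function of
$|x|$. By (\ref{eq:prod}), its denominator is $\succeq(kn)^{(h'-1)/2}$ in
absolute value. Therefore
$$\|f^1\|_2^2\le4^k\sum_{j>k-h'}\sum_b\E f_{j,b}(|x|)^2\preceq\eta^2.$$

Now (\ref{eq:noise}) gives
$$\ip P\bu-\ip p\bu\ \ge\ \big(N-C^k\sqrt{Nm}\,\big)\eta
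-C^k\sqrt{Nm^{1/2+\delta}}\;m^{-1/2}.$$
The first term is nonnegative because $N\ge m^{1+\varepsilon}$. Since
$N\le m^{3/2-8\delta}$, minimizing over $P$ yields
$$LP_\bz(\bu)\ge\ip p\bu-C^km^{1/2-7\delta/2}.$$
Together with (\ref{eq:IP}), this gives $gap_\bz(\bu)\ge m^{1/2-3\delta}$ when
$\alpha_0$ is small enough.
\end{proof}

\section{The Rounding}

We now show that integrality costs no more than setting aside about $m$
respondents. Put $T=16\cdot108^kn^2m$.

\begin{thm}\label{thm:upper}
If $N\ge2T$, then with probability $1-o(1)$ a random table has
$$gap_z(\bu)\le\frac{2T}N\,LP_z(\bu)+1\le\frac{3T}{m'}+1
\qquad\mbox{for every cell } z.$$
\end{thm}

In the notation of the last proof, $T\preceq m$ and $m'\succeq m^{1/2}$. So
this completes the proof of Theorem~\ref{thm:main}.

The main step is the lemma below. Kuperberg, Lovett and Peled \cite{KLP}
constructed orthogonal arrays with $m^{O(1)}$ rows by Fourier analysis. We need
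the exponent $1$ and nonuniform margins. We use a random reservoir of local
switches, an idea borrowed from the absorption method for designs \cite{K}.

\begin{lem}\label{lem:round}
Suppose that a real array $\bw$ has all entries at least $T/2^n$ and has the
$k$-way margins of some integer array. Then it has the $k$-way margins of a
nonnegative integer array.
\end{lem}

Let $\Gamma_z=\sum_{|S|\le k}\chi_S(z)\chi_S$, and define $\Pi\bv$ by
$(\Pi\bv)_z=2^{-n}\ip{\Gamma_z}\bv$. Then $\Pi\bv$ has the same margins as
$\bv$. Note that $\E\Gamma_z=1$, $\E\Gamma_z^2=m$, and $|\Gamma_z-1|\le m$.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We begin with a rounding rule. Let $x_1,\dots,x_L$ be points of a cube of
dimension at most $n$, and let $t_1,\dots,t_L$ be real numbers with integer
sum. Then each $t_i$ can be rounded up or down so that the sum is unchanged and
every $\sum_it_i\chi_R(x_i)$ changes by at most $2\sqrt{nL}$. Indeed, by
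Hoeffding's inequality some outcome of independent unbiased rounding changes
all these sums by at most $\sqrt{nL}$. Reversing at most $\sqrt{nL}$ of the
roundings then restores the total.

\medskip\noindent\emph{The reservoir.}
Put $Q=8\cdot36^kn^2$, $m_j=\sum_{i\le k-j}\binom{n-j}i$, and $L_j=Qm_j$. Then
$m_0=m$ and $m_{j-1}\le2n\,m_j$. For every set $S$ of size
$j\in\{1,\dots,k\}$, choose $L_j$ independent uniform points $x_{S,i}$ in the
cube on the variables outside $S$. Each point determines a $j$-dimensional
subcube, in which the variables of $S$ are free. Let $\bw^0$ be the sum of the
indicator arrays of all these subcubes. Since
$\binom njm_j=\sum_{|U|\le k}\binom{|U|}j$, there are at most $2^kQm$ subcubes,
and $\bw^0$ has total at most $3^kQm=T/2$. We claim that the points can be
chosen so that:
\begin{enumerate}
\item[(a)] all entries of $\Pi\bw^0$ are at most $T/2^n$;
\item[(b)] for each $S$ of size $j$, every vector in $\mathbb R^{m_j}$ of
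length at most $3^{-k}L_j/2$ has the form
$\big(\sum_it_i\chi_R(x_{S,i})\big)_{|R|\le k-j}$ with all $|t_i|\le1$.
\end{enumerate}

For (a), the number $\ip{\Gamma_z}{\bw^0}$ is a sum of at most $2^kQm$
independent terms. Each has variance at most $4^km$ and lies within $2^km$ of
its mean. By Bernstein's inequality, the sum exceeds its mean by $T/2$ with
probability at most $e^{-Q/3}$.

For (b), by convex duality it suffices that
$\sum_i|\phi(x_{S,i})|\ge3^{-k}L_j/2$ for all $\phi$ of degree at most $k-j$
with $\|\phi\|_2=1$. By (\ref{eq:bon}), $\E|\phi|\ge3^{-k}$. Symmetrization and
contraction show that
$$\sup_\phi\Big(L_j\E|\phi|-\sum_i|\phi(x_{S,i})|\Big)$$
has mean at most $2\sqrt{L_jm_j}\le3^{-k}L_j/4$. Moving one point changes this
supremum by at most $\sqrt{m_j}$. By McDiarmid's inequality, it exceeds
$3^{-k}L_j/2$ with probability at most $\exp(-4^kn^2)$. A union bound over $z$
and $S$ proves the claim.

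\medskip\noindent\emph{The corrections.}
By (a), $\bw-\Pi\bw^0\ge0$. By Carath\'eodory's theorem, this array has the
margins of a nonnegative array with at most $m$ nonzero entries. Round the
latter by the rule above and add $\bw^0$. This gives a nonnegative integer
array $\bv$ with the correct total. We now modify $\bv$ in stages
$j=1,\dots,k$. Write $e(U)=\hat w(U)-\hat v(U)$ for $|U|\le k$. Before stage
$j$ we will have
\begin{equation}\label{eq:ind}
e(U)=0\ \mbox{ for }|U|<j,\qquad
|e(U)|\le2^{k+j}\sqrt{nL_{j-1}}\ \mbox{ for }|U|\ge j.
\end{equation}
This holds for $j=1$.

Let $|S|=j$. The sum $\sum_{U\subseteq S}e(U)$ is $2^j$ times an entry of a
margin of $\bw-\bv$. So $2^{-j}e(S)$ is an integer. For $R$ disjoint from $S$
with $|R|\le k-j$, put $e_S(R)=2^{-j}e(S\cup R)$ if $S$ consists of the $j$
smallest elements of $S\cup R$, and put $e_S(R)=0$ otherwise. The vector $e_S$
has length at most
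$$2^k\sqrt{nL_{j-1}m_j}\le2^kn\sqrt{2Q}\;m_j=3^{-k}L_j/2.$$
Represent it by (b) and apply the rounding rule. We obtain
$t_{S,i}\in\{-1,0,1\}$ such that $\sum_it_{S,i}\chi_R(x_{S,i})$ equals $e_S(R)$
for $R=\emptyset$, and is within $2\sqrt{nL_j}$ of it for the other $R$.

For all $S$ of size $j$ and all $i$, add to $\bv$ the function
$t_{S,i}\chi_S$ restricted to the subcube of $x_{S,i}$. This adds
$2^jt_{S,i}\chi_{U\setminus S}(x_{S,i})$ to $\hat v(U)$ if $U\supseteq S$, and
leaves $\hat v(U)$ unchanged otherwise. A set $U$ has at most $2^k$ subsets
$S$, so (\ref{eq:ind}) now holds for $j+1$.

After stage $k$, the array $\bv$ has the margins of $\bw$. It is nonnegative,
because each subcube was used once, with a coefficient of absolute value at
most one, and its indicator was included in $\bw^0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply (\ref{eq:bern}) to each $\Gamma_z/\sqrt m$. With probability $1-o(1)$,
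all entries of $2^n\Pi\bu$ lie between $N/2$ and $3N/2$. This event is the same
for all cells, so we may take $z=\bz$. Then
$$LP_\bz(\bu)\le\ip{P_0}\bu=\ip{P_0}{\Pi\bu}\le\frac{3N}{2m'}.$$
Let $\bv$ be an optimal real table, let $\theta=2T/N$, and let
$t=\lfloor(1-\theta)v_\bz\rfloor$. Subtract $t$ from the $\bz$ entry of
$(1-\theta)\bv+\theta\,\Pi\bu$. Lemma~\ref{lem:round} applies to the resulting
array. Adding $t$ back shows that $IP_\bz(\bu)\ge t$.
\end{proof}

\section{Larger Samples}

The restriction $N\le m^{3/2-\varepsilon}$ entered the proof of
Theorem~\ref{thm:lower} only because $\nu$ might give almost no mass to one
root of a pair. In the two cases of Theorem~\ref{thm:large} we control both
roots. The upper bounds follow from Theorem~\ref{thm:upper}, so only the lower
bounds need proof. In both cases $k=2h$ and $r=n-1$.

\begin{proof}[Proof of Theorem~\ref{thm:large}, part 1]
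Constants here depend on $k$. Let $\xi_1,\dots,\xi_h$ be the nodes of Gauss
quadrature for the standard normal law, and let $\gamma_i>0$ be its weights. By
Dirichlet's theorem there are integers $\ell\to\infty$ and $b_i=b_i(\ell)$ with
$\ell\xi_i-b_i\to0$ for all $i$. Take $n=36\ell^2$ and $c_i=6b_i$.

Let $\beta$ be the unique signed measure on the $k$ points $c_i\pm1$ that
satisfies (\ref{eq:quad}). The mass of a point is $\E\Lambda(Y/\sqrt n)$, where
$\Lambda$ is its Lagrange polynomial in the variable $y/\sqrt n$. The
coefficients of $\Lambda$ are $O(\sqrt n)$, and the moments of $Y/\sqrt n$ are
within $O(1/n)$ of the normal moments. So the mass is
$\sum_j\gamma_j\Lambda(\xi_j)+o(1)$. For either point of the $i$th pair,
$\Lambda(\xi_i)\to1/2$, and $\Lambda(\xi_j)\to0$ for $j\ne i$. Hence
$\beta(c_i\pm1)\to\gamma_i/2$.

Let $p\in\mathcal P$ be the polynomial in $|x|$ with these $k$ roots. Put
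$\nu(a)=\beta(y(a))\,n/(2a)$ at each root, spread uniformly over the slice, and
give $\bz$ the remaining mass. By (\ref{eq:quad}), $\nu$ integrates
$1,|x|,\dots,|x|^k$ correctly, and by symmetry it integrates all of $V$
correctly. In particular $\nu(0)=\E p>0$. Thus $p$ and $\nu$ are as in
Theorem~\ref{thm:pre}, and every root has mass bounded away from zero.

Let $P\in\mathcal P$, $f=P-p$, and $\eta=\E f=\int|f|\,d\nu$. By
Lemma~\ref{lem:slice}, $\sum f_{j,b}(a)^2=O(n\eta^2)$ at all $k$ roots. For
$j\ge1$ the polynomial $f_{j,b}$ has degree less than $k$. For $j=0$ it is
$a/n$ times such a polynomial, because $f(\bz)=0$. Interpolating with the
polynomials $\Lambda$ gives $\|f\|_2=O(n\eta)$. Apply (\ref{eq:bern}) to the
$\chi_S$. With probability $1-o(2^{-n})$, for all $P$ at once,
$$\ip f\bu\ge\big(N-O(n^2\sqrt{Nm})\big)\eta\ge0,$$
since $N\ge n^{k+5}$. Thus $LP_\bz(\bu)=\ip p\bu$.

The weights with $3\mid y(a)$ form a class modulo $3$ that contains no root. On
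this class $\prod_i((y-c_i)^2-1)$ is at least a constant times $n^{h-1}$, so
$p$ is at least a constant times $n^{-h-1}$. Lemma~\ref{lem:cong}, with $q=3$
and $\rho=\binom{n-2}{k-2}$, now gives $gap_\bz(\bu)\ge c\,n^{h-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}, part 2]
Let $a$ be a root of $p$, and let $G(X)=\prod_{a'\ne a}(X+1-a')$, the product
running over the other roots. By (\ref{eq:quad}), $\nu(a)$ is a nonzero
multiple of $\E G(X)$, where $X$ is binomial with parameters $n-1$ and $1/2$.

Write $G=\sum_{j<k}g_j(X)_j$, where the $g_j$ are integers and $g_{k-1}=1$. We
have $\E(X)_j=2^{-j}j!\binom{n-1}j$. Since $k$ is a power of two dividing $n$,
Lucas's theorem shows that $\binom{n-1}j$ is odd for $j<k$. So the $2$-adic
valuation of $\E(X)_j$ is minus the number of ones in the binary expansion of
$j$. This is smallest at $j=k-1$ and nowhere else. Hence $\E G(X)\ne0$, and
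every root has positive mass.

If $P\in\mathcal P$ and $\E P=\E p$, it follows that $f=P-p$ vanishes on all
$k$ root slices. By Lemmas~\ref{lem:slice} and~\ref{lem:heavy}, each $f_{j,b}$
has $k$ zeros, and the one with $j=0$ also vanishes at $0$. So $f=0$. Thus $p$
is the only vertex of the polyhedron $\mathcal P$ that minimizes $\E P$. It
remains the minimizer in (\ref{eq:dual}) whenever $\bu/N$ is close enough to
uniform. By the law of large numbers, this holds with probability at least
$1-4^{-n}$ once $N\ge N_0(n)$. Then $LP_\bz(\bu)=\ip p\bu$. The estimate
(\ref{eq:IP}) used no upper bound on $N$, and it completes the proof.
\end{proof}

\section{Discussion}

We have shown that exponential gaps require neither a special model nor special
margins. For the release of all $k$-way margins they occur in every cell of
almost every table in a wide range of sparse sample sizes. Their size has a
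simple explanation. About $m$ respondents are needed to satisfy the congruences
that the margins impose, and each of them lowers the upper bound on a cell by
about $m^{-1/2}$.

The gaps are additive, as in \cite{HS,Su}. Theorem~\ref{thm:upper} shows that
the relative error of linear programming is small once $N$ is well beyond $T$.
Our results therefore say that linear programming typically fails to find the
sharp bounds. They do not say that it overlooks an exact disclosure in these
tables. The constant $\alpha_0$ given by the proof is very small, and we have
not tried to improve it.

We expect Theorem~\ref{thm:main} to hold for random tables at every
$N\ge m^{1+\varepsilon}$, but we have not proved this. What is missing is a good
lower bound on the mass of the lighter root in every pair. It would also be
useful to treat nonuniform populations, and to decide whether the typical gap
stays bounded for the two-way and three-way margins most common in practice.

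\end{document}
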